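# Budgeted Matching and Budgeted Matroid Intersection via a Walk on Two Bases

Claude

*Autonomous unpublished manuscript*

## Abstract

Berger, Bonifaci, Grandoni and Schäfer proved that maximum-weight matching and maximum-weight matroid intersection admit polynomial-time approximation schemes under one budget constraint with non-negative costs. We give a short proof of both results. As in their work, the matroids are given by independence oracles, and the schemes are deterministic and take time $m^{O(1/\varepsilon)}$ on $m$ elements.

The proof walks from a solution within the budget to a Lagrangian optimum above it, keeping one basis in each matroid, and stops when the budget is crossed. It uses only basis exchange and the classical algorithms for the unbudgeted problems, including the weight splitting that Frank's algorithm returns. It needs no polytope adjacency, exchangeability graphs, gasoline lemma or parametric search, and matchings need no patching argument of their own.

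## 1 Introduction

A budgeted optimization problem consists of a family $\mathcal F$ of subsets of an $m$-element set $E$, weights $w:E\to\mathbb Q$, costs $c:E\to\mathbb Q_{\ge0}$ and a budget $B\in\mathbb Q_{\ge 0}$. Writing $f(S):=\sum_{e\in S}f(e)$ for any function $f$ on $E$, the task is to attain

$$\mathrm{opt}:=\max\{\,w(S) : S\in\mathcal F,\ c(S)\le B\,\}.$$

In *budgeted matching*, $\mathcal F$ consists of the matchings of an arbitrary graph with edge set $E$. In *budgeted matroid intersection*, it consists of the common independent sets of two matroids on $E$, given by independence oracles. Both problems contain the knapsack problem and are therefore NP-hard.

Berger, Bonifaci, Grandoni and Schäfer [2] found a polynomial-time approximation scheme (PTAS) for each of them. Their main step computes a solution of weight at least $\mathrm{opt}-2w_{\max}$, where $w_{\max}$ is the largest weight of an element. They first use parametric search to find two Lagrangian optima on opposite sides of the budget. They then modify these until they are adjacent vertices of the solution polytope. Finally, they exchange part of the alternating path or cycle between the two, at a position chosen by the gasoline lemma. The last two stages are carried out separately for the two problems. For matroids they rely on a characterization of adjacent common bases and on a lemma about unique perfect matchings in exchangeability graphs.

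**Our Contribution.** We give a simpler proof that both problems have a deterministic $(1-\varepsilon)$-approximation algorithm with running time $m^{O(1/\varepsilon)}$. We also recover the additive bound $\mathrm{opt}-2w_{\max}$.

The argument rests on one lemma. Let $Y\in\mathcal F$ be optimal for some weight function $v$, and let $X\in\mathcal F$ be arbitrary. Then we can pass from $X$ to $Y$, bringing in one element at a time, so that the $v$-weight never falls below $v(X)$ and any two consecutive sets intersect in a member of $\mathcal F$. We apply this to Lagrangian weights and return the intersection at the first step that crosses the budget.

Three observations keep the proof short.

1. *Each matroid keeps its own basis.* The two bases differ by at most one swap, and each exchange is chosen for the current basis. We never have to show that several exchanges can be made simultaneously, which is the purpose of adjacency and unique matchings in [2].
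2. *Only the end of the walk has to be optimal.* We therefore do not need the optimal Lagrangian multiplier. It suffices to try $m+1$ equally spaced values.
3. *The union of two matchings is bipartite.* The lemma for matchings in general graphs is thus a special case of the lemma for matroids.

**Related Work.** The plan of relaxing the budget, moving between two solutions and guessing the heaviest elements comes from Ravi and Goemans [13], who treated spanning trees, and from [2]. We also take from [2] the padding of two solutions to common bases. Hassin and Levin [11], and recently Doron-Arad, Shachnai and Shmerler [7], obtain efficient schemes for a single matroid by intersecting it with a partition matroid. The walk in [7] stays among Lagrangian optima and may exchange one element in every part at each step.

Several of our ingredients have appeared in other settings. Weight splitting is due to Frank [9]. Shigeno and Iwata [15] keep a separate basis in each matroid, under split weights, to solve the unbudgeted problem. Using two nearby multipliers in place of an exact one is a standard device; see Jain and Vazirani [12]. For matchings, Solomon and Solomon [16] give a gradual transformation into a heavier matching whose weight never drops by more than that of one edge. This is a close relative of our walk.

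For a fixed number of budgets, approximation schemes were obtained by Chekuri, Vondrák and Zenklusen [4], using dependent rounding, and by Grandoni, Ravi, Singh and Zenklusen [10]. Balasubramanian, Kalyanasundaram and Velauthapillai [1] round fractional common independent sets with a logarithmic loss in each color class. They also report two recent manuscripts with an additive loss linear in the number of budgets, which we know only through their account.

For one budget, Doron-Arad, Kulik and Shachnai [5] give efficient schemes for both of our problems. They call the additive algorithm of [2] as a subroutine, and ours can take its place. A fully polynomial scheme is impossible already for one matroid given by an oracle [6].

**Organization of the Paper.** Section 2 collects the classical tools and chooses the multiplier. Section 3 constructs the walk and derives the PTAS for matroid intersection. Section 4 deduces the PTAS for matching, and Section 5 closes with remarks and questions.

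## 2 Preliminaries

We write $S+e$ for $S\cup\{e\}$ and $S-e$ for $S\setminus\{e\}$. Running times count arithmetic operations and oracle calls, and *polynomial time* means $m^{O(1)}$ of them. For any rational weights, a maximum-weight member of $\mathcal F$ can be found in strongly polynomial time, by Edmonds' algorithm for matchings [8] and by Frank's algorithm for matroid intersection [9]; see also [14].

Both families are closed under taking subsets, and costs are non-negative. Hence we may delete all elements with $w(e)\le 0$, and we assume from now on that $w$ is positive. We set $w_{\max}:=0$ if $E$ is empty. An optimal solution of the budgeted problem is denoted by $S^*$.

### 2.1 Matroids

We use the standard terminology of [14]. Deleting elements, contracting an independent set, truncating to a given rank and adding free elements (coloops) all turn a matroid into a matroid. In each case the old oracle provides a new one. The only exchange property we need is the following.

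**Lemma 1 (Symmetric exchange [3]).** *Let $A$ and $A'$ be bases of a matroid and let $a\in A\setminus A'$. Then there is $a'\in A'\setminus A$ such that $A-a+a'$ and $A'-a'+a$ are both bases.*

*Proof.* Let $C$ be the unique circuit in $A'+a$. The set $C-a$ spans $a$ and $A-a$ does not, so some $a'\in C-a$ is not spanned by $A-a$. Then $a'\in A'\setminus A$, and $A-a+a'$ is a basis. Since $a'\in C$, so is $A'-a'+a$. ∎

Such an element $a'$ can be found by testing every candidate.

### 2.2 Lagrangian Relaxation

For $\lambda\ge0$, the *Lagrangian weights* are $w_\lambda:=w-\lambda c$.

**Lemma 2.** *For both budgeted problems, one can find in polynomial time either an optimal solution, or a number $\lambda\ge0$ and sets $X,Y\in\mathcal F$ such that $Y$ maximizes $w_\lambda$ over $\mathcal F$,*

$$c(X)\le B<c(Y),\qquad\text{and}\qquad w_\lambda(X)+\lambda B\ge \mathrm{opt}-w_{\max}.\tag{1}$$

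*Proof.* If $B=0$ or $E=\emptyset$, solve the unbudgeted problem on the elements of cost zero. Otherwise, for $t=0,\dots,m$, put $\lambda_t:=t\,w_{\max}/B$ and compute a set $Y_t\in\mathcal F$ of maximum $w_{\lambda_t}$-weight. If $c(Y_0)\le B$, then $Y_0$ is an optimal solution, so assume $c(Y_0)>B$.

Comparing $Y_m$ with the empty set gives $\lambda_m c(Y_m)\le w(Y_m)\le m\,w_{\max}=\lambda_mB$, so $c(Y_m)\le B$. Hence $c(Y_{t+1})\le B<c(Y_t)$ for some $t$. Take $\lambda:=\lambda_t$, $Y:=Y_t$ and $X:=Y_{t+1}$. With $\mu:=\lambda_{t+1}$ we have

$$\mathrm{opt}\le w_\mu(S^*)+\mu B\le w_\mu(X)+\mu B\le w_\lambda(X)+\lambda B+w_{\max}.\qquad ∎$$

### 2.3 Weight Splitting

Frank's algorithm for the unbudgeted problem certifies its answer by dividing the weights between the two matroids.

**Lemma 3 (Frank [9]; see also [14, Chapter 41]).** *Let $\mathcal M_1,\mathcal M_2$ be matroids on $E$, let $v:E\to\mathbb Q$, and let $Y$ be a common basis of maximum $v$-weight. In strongly polynomial time one can compute $v_1,v_2:E\to\mathbb Q$ with $v=v_1+v_2$ such that $Y$ is a basis of maximum $v_i$-weight in $\mathcal M_i$, for $i=1,2$.*

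The algorithm returns the splitting together with an optimal common basis $Y'$ of its own choice. The same splitting serves for $Y$, because the two inequalities $v_i(Y)\le v_i(Y')$ add up to an equality.

## 3 A PTAS for the Budgeted Matroid Intersection Problem

In this section $\mathcal F$ is the family of common independent sets of two matroids $\mathcal M_1$ and $\mathcal M_2$.

### 3.1 Walking to an Optimum

**Lemma 4 (Walk Lemma).** *Let $v:E\to\mathbb Q$, let $X\in\mathcal F$, and let $Y$ maximize $v$ over $\mathcal F$. In polynomial time one can compute subsets $X=S_0,S_1,\dots,S_k=Y$ of $E$ such that, for $j=1,\dots,k$:*

- *(a) $|S_j\setminus S_{j-1}|\le1$;*
- *(b) $S_{j-1}\cap S_j\in\mathcal F$;*
- *(c) $v(S_j)\ge v(X)$.*

The sets $S_j$ themselves need not belong to $\mathcal F$.

*Proof.* Pad the smaller of $X$ and $Y$ with new elements of $v$-weight zero, free in both matroids, until $|X|=|Y|$. Truncate both matroids to this rank. Now $X$ and $Y$ are common bases, and $Y$ still has maximum $v$-weight. It suffices to treat this case, since erasing the new elements from all the sets $S_j$ preserves (a)–(c). Let $v=v_1+v_2$ be the splitting from Lemma 3.

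We maintain a basis $S$ of $\mathcal M_1$ and a basis $T$ of $\mathcal M_2$, both initially equal to $X$. The sets $S_j$ are the successive values of $S$. As long as $S\ne Y$, we also maintain elements $x\in S\setminus Y$ and $b\in T\setminus Y$ such that

$$S-x=T-b\qquad\text{and}\qquad b\text{ minimizes }v_2\text{ over }T\setminus Y.\tag{2}$$

Whenever $S=T\neq Y$, and in particular at the start, we obtain (2) by choosing such a minimizer $b$ and setting $x:=b$.

*One step.* By Lemma 1 there is $y\in Y\setminus S$ such that

$$S':=S-x+y\quad\text{and}\quad Y-y+x\quad\text{are bases of }\mathcal M_1.$$

Since $T\subseteq S+b$ and $b\notin Y$, we have $y\in Y\setminus T$. By Lemma 1 again, there is $x'\in T\setminus Y$ such that

$$T':=T-x'+y\quad\text{and}\quad Y-y+x'\quad\text{are bases of }\mathcal M_2.$$

We move from $(S,T)$ to $(S',T')$. Note that $S'=T-b+y$. If $x'=b$, then $S'=T'$, and we either stop at $Y$ or choose $x$ and $b$ afresh. If $x'\ne b$, then $x'\in S'\setminus Y$, $b\in T'\setminus Y\subseteq T\setminus Y$ and $S'-x'=T'-b$. So (2) holds again, with $x'$ in place of $x$ and the same $b$. Each step adds an element of $Y$ to $S$ and removes none, so the walk ends after $|Y\setminus X|$ steps.

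*The three properties.* Property (a) is immediate. Property (b) holds because $S\cap S'=S-x=T-b$ is independent in both matroids. For (c), recall that $Y$ has maximum $v_i$-weight among the bases of $\mathcal M_i$. Comparing it with $Y-y+x$ and with $Y-y+x'$, and using the choice of $b$, we get

$$v_1(y)\ge v_1(x)\qquad\text{and}\qquad v_2(y)\ge v_2(x')\ge v_2(b).$$

Thus neither $v_1(S)$ nor $v_2(T)$ ever decreases, and

$$v(S')=v_1(S-x+y)+v_2(T-b+y)\ge v_1(S)+v_2(T)\ge v_1(X)+v_2(X)=v(X).\qquad ∎$$

### 3.2 Stopping at the Budget

**Lemma 5.** *In polynomial time one can compute $Z\in\mathcal F$ with $c(Z)\le B$ and $w(Z)\ge\mathrm{opt}-2w_{\max}$.*

*Proof.* Apply Lemma 2. Unless it returns an optimal solution, apply Lemma 4 to the resulting sets $X$ and $Y$ with $v:=w_\lambda$. Since $c(X)\le B<c(Y)$, there is an index $j$ with $c(S_{j-1})\le B<c(S_j)$.

Let $Z:=S_{j-1}\cap S_j$. Then $Z\in\mathcal F$ by (b), and $c(Z)\le c(S_{j-1})\le B$. By (a), (c) and (1),

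$$w(Z)+w_{\max}\ge w(S_j)=w_\lambda(S_j)+\lambda c(S_j)\ge w_\lambda(X)+\lambda B\ge\mathrm{opt}-w_{\max}.\qquad ∎$$

The usual enumeration of heavy elements [2, 13] turns the additive error into a relative one.

**Theorem 1.** *For every $\varepsilon\in(0,1)$, budgeted matroid intersection has a deterministic $(1-\varepsilon)$-approximation algorithm with running time $m^{O(1/\varepsilon)}$.*

*Proof.* Let $p:=\lceil2/\varepsilon\rceil$. For every $H\in\mathcal F$ with $|H|\le p$ and $c(H)\le B$, form a residual instance: contract $H$ in both matroids, delete the remaining elements of weight greater than $w(H)/p$, and use the budget $B-c(H)$. Lemma 5 yields a solution $Z_H$ of this instance. The set $H\cup Z_H$ belongs to $\mathcal F$ and costs at most $B$. We output the heaviest of these sets. There are at most $(m+1)^p$ choices of $H$, which gives the running time.

Now let $H$ consist of the $p$ heaviest elements of $S^*$, or of all of $S^*$ if $|S^*|<p$. Every element of $S^*\setminus H$ weighs at most $w(H)/p$, so $S^*\setminus H$ is a solution of the residual instance. Therefore

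$$w(H\cup Z_H)\ge w(H)+w(S^*\setminus H)-\frac{2w(H)}{p}\ge(1-\varepsilon)\,\mathrm{opt}.\qquad ∎$$

## 4 A PTAS for the Budgeted Matching Problem

Let $\mathcal F$ now be the family of matchings of an arbitrary graph $G$.

**Lemma 6.** *Lemmas 4 and 5 also hold for this family.*

*Proof.* Let $v$, $X$ and $Y$ be as in Lemma 4. Every cycle in $X\cup Y$ alternates between the two matchings, so the subgraph with edge set $X\cup Y$ is bipartite. Its matchings are the common independent sets of two partition matroids, one for each side of the bipartition. All of them are matchings of $G$, so $Y$ has maximum $v$-weight among them. Lemma 4 for these two matroids gives the required walk.

The proof of Lemma 5 uses only Lemmas 2 and 4, so it applies unchanged. ∎

**Theorem 2.** *For every $\varepsilon\in(0,1)$, budgeted matching has a deterministic $(1-\varepsilon)$-approximation algorithm with running time $m^{O(1/\varepsilon)}$.*

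*Proof.* Follow the proof of Theorem 1. In place of contracting $H$, delete the endpoints of its edges from $G$, and solve the residual instance by Lemma 6. ∎

## 5 Conclusions and Open Problems

Both theorems of Berger, Bonifaci, Grandoni and Schäfer follow from a single walk by basis exchanges. The choice of $b$ in (2) is the counterpart of their choice of a starting point in the gasoline puzzle. The weight splitting identifies this element directly, so no alternating cycle has to be found first.

Half of the additive error in Lemma 5 comes from the spacing of the multipliers. If that spacing is divided by a positive integer $q$, the same proofs use $qm+1$ multipliers and give weight at least $\mathrm{opt}-(1+1/q)\,w_{\max}$.

We leave two questions. The first is whether the Walk Lemma extends to linear matroid parity, where the reduction of Section 4 is not available. The second is whether an equally short argument handles several budgets, which a single walk need not cross at the same step.
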